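# The Exact Noise Floor of Convex Losses for Inverse Learning in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The utilities of strategic agents are commonly estimated by minimizing a convex loss on observed equilibria. In experiments, the recently proposed suboptimality loss tolerates noise far better than the variational inequality loss. We ask how robust a convex loss can possibly be. We consider $\mu$-strongly monotone quadratic games, centered noise of covariance $\sigma^2I$, and losses that are convex functions of the candidate game. The *noise floor* of a loss is the largest mean squared prediction error among parameters whose risk is no larger than that of the true parameter. First, we give a variant of the suboptimality loss whose floor is at most $b=\sigma^2\mathbb E\|A\|_F^2/\mu^2$ on any closed convex action sets, where $A$ is the skew-symmetric part of the true interaction matrix. Second, we show that this bound is optimal, including its constant: unconstrained Gaussian problems with one unknown parameter force a floor arbitrarily close to $b$ on all such losses with finite risk. Third, we show that the suboptimality loss is not optimal. In a $P$-firm Cournot market with $b=0$, its population minimizer can have error $\sigma^2P(P-1)/9$.

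## I. Introduction

Inverse game theory estimates the utilities of interacting agents from their equilibrium actions, usually to predict how they will act in new circumstances. The actions are rarely measured exactly. An estimator is therefore useful only if measurement noise leaves little error once many samples have been collected.

Most tractable estimators minimize a convex measure of equilibrium violation. Examples include the variational inequality loss [2], squared first-order residuals [4], and the game-theoretic suboptimality loss of Feik, Pinson and Paccagnan [1], which extends the single-agent loss of [3]. The experiments in [1] show a large gain in robustness over [2]. The accompanying bounds compare losses at a given observation, and leave open whether another convex loss would be more robust still.

The predictability loss of Aswani, Shen and Siddiq [5] is consistent under noise, but minimizing it is NP-hard in general. The same paper shows that two particular convex estimators are inconsistent. For a single agent with a linear objective, the convex Fenchel–Young loss controls the prediction error up to a regularization term [6]. To our knowledge, the smallest error that convex losses can guarantee in a game has not been determined.

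In this paper, we determine it for strongly monotone quadratic games under centered isotropic noise. It is governed by the *asymmetry* of the interactions, that is, by how much the effect of one player on another differs from the reverse effect. The suboptimality loss also pays for symmetric interactions, and this cost can be removed entirely. We make three contributions.

> **C1.** We introduce the *midpoint loss*, which evaluates each deviation against opponents who have moved halfway. It is convex and its noise floor is at most $b=\sigma^2\mathbb E\|A\|_F^2/\mu^2$. Its population minimizers have error at most $b/3$, or $b/4$ without constraints.

> **C2.** We construct unconstrained Gaussian problems that are hard for all convex functions of the candidate game simultaneously. They show that the floor $b$ is optimal. For population minimizers, they show that the order $b$ is always optimal and that the constant $1/4$ is optimal in the limit of weak asymmetry.

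> **C3.** We give a stochastic descent method with a finite-sample guarantee and apply the results to the networked Cournot model of [1]. After a change of variables, its prediction error under our noise assumption tends to zero.

Several ingredients are classical. The maximization defining our loss is Fukushima's regularized gap function [7] with a particular metric, and is an instance of the variational principles of Auchmuty [8] and Ghoussoub [9]. Its trace term is a corrected score in the sense of Nakamura [10]. The idea of defeating a whole class of convex losses with noisy data appears, for classification, in Long and Servedio [11]. Our contribution is the pair of matching bounds.

## II. The Noise Floor of Convex Losses

### A. Noisy Inverse Game Setup

There are $P$ players with joint action $x\in\mathbb R^d$ and utilities
$$
U_i(x)=q_i^\top x_i-\tfrac12x_i^\top H_{ii}x_i-\sum_{r\ne i}x_i^\top H_{ir}x_r,\qquad H_{ii}=H_{ii}^\top .
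$$
We identify a game with the pair $G=(H,q)$. Its pseudo-gradient is $F_G(x)=Hx-q$. Write
$$
S=\tfrac12(H+H^\top),\qquad A=\tfrac12(H-H^\top).
$$
The game is an exact potential game [12] if and only if $A=0$. For $\mu>0$, let $\mathcal G_\mu$ be the convex set of games with $S\succeq\mu I$.

**Assumption 1** (Learning problem). A *problem* consists of a random signal $s$, a convex parameter set $\Theta$, and a true parameter $\theta^\star\in\Theta$, together with the following measurable data.

1. The feasible set $\mathcal X(s)$ is a product of non-empty closed convex action sets.
2. The game $G(\theta,s)\in\mathcal G_\mu$ is affine in $\theta$. Its Nash equilibrium $x_\theta$ is the unique feasible point with $F_{G(\theta,s)}(x_\theta)^\top(x-x_\theta)\ge0$ for all $x\in\mathcal X(s)$.
3. The observation is $\hat x=x_{\theta^\star}+\varepsilon$, where $\mathbb E[\varepsilon\mid s]=0$ and $\mathbb E[\varepsilon\varepsilon^\top\mid s]=\sigma^2I$, $\sigma>0$.
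4. For each $\theta$, the matrix $H(\theta,s)$ is bounded in $s$, and $q(\theta,s)$ and $x_\theta$ have finite second moments.

The observation need not be feasible. We call the problem *unconstrained* if $\mathcal X(s)=\mathbb R^d$.

### B. Measuring Robustness

We judge a parameter by its prediction error
$$
\operatorname{Err}(\theta)=\mathbb E\|x_\theta-x_{\theta^\star}\|^2 ,
$$
which equals the excess risk of the predictability loss $\|\hat x-x_\theta\|^2$.

**Definition 1** (Convex loss). A *convex loss* is a measurable real function $\ell(G;\hat x,\mathcal X)$ that is convex in $G\in\mathcal G_\mu$. Its *risk* is
$$
R(\theta)=\mathbb E\,\ell\big(G(\theta,s);\hat x,\mathcal X(s)\big).
$$

Such a loss may be tuned to $\mu$ and to the noise law. It may also preprocess $\hat x$, for instance by projecting it onto $\mathcal X$. It sees $\theta$ and $s$ only through the game and the feasible set, as the losses of [1] and [2] do.

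**Definition 2** (Noise floor and bias). On a given problem, the *noise floor* and the *bias* of a loss are
$$
\begin{aligned}
\operatorname{floor}(\ell)&=\sup\{\operatorname{Err}(\theta):\theta\in\Theta,\ R(\theta)\le R(\theta^\star)\},\\
\operatorname{bias}(\ell)&=\sup\{\operatorname{Err}(\theta):\theta\text{ minimizes }R\text{ over }\Theta\}.
\end{aligned}
$$

The bias is the error that can remain with infinitely many samples. The floor limits every guarantee stated in terms of excess risk. In particular, a calibration inequality $\operatorname{Err}(\theta)\le\lambda[R(\theta)-R(\theta^\star)]+b'$ with $\lambda\ge0$ requires $b'\ge\operatorname{floor}(\ell)$.

We will compare both quantities with the *asymmetry level* of the problem,
$$
b=\frac{\sigma^2}{\mu^2}\,\mathbb E\|A(\theta^\star,s)\|_F^2 .
$$

### C. The Midpoint Loss

In the suboptimality loss, each player deviates from $\hat x_i$ to $x_i$ while the opponents stay at $\hat x_{-i}$. We instead place the opponents at the midpoint $m=(x+\hat x)/2$.

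**Definition 3** (Midpoint loss). Define
$$
\ell_{\rm mid}(G;\hat x,\mathcal X)=\max_{x\in\mathcal X}\sum_{i=1}^P\big[U_i(x_i,m_{-i})-U_i(\hat x_i,m_{-i})\big]-\frac{\sigma^2}{2}\operatorname{tr}H .
$$
Since the utilities are quadratic, $\ell_{\rm mid}=\max_{x\in\mathcal X}\Gamma_G(x)$, where
$$
\Gamma_G(x)=F_G\Big(\frac{x+\hat x}{2}\Big)^{\!\top}(\hat x-x)-\frac{\sigma^2}{2}\operatorname{tr}H. \tag{1}
$$

If the scale of the utilities is normalized by fixing $\operatorname{tr}H$, as in [4], the last term is constant and $\sigma$ need not be known.

**Proposition 1** (Convexity). The midpoint loss is a convex loss, and the maximizer in its definition is unique.

*Proof.* The function $\Gamma_G(x)$ is linear in $G$, so its maximum over $x$ is convex in $G$. Its Hessian in $x$ is $-S\preceq-\mu I$, so the maximum is attained at exactly one point. ∎

**Theorem 1** (Upper bound). On every problem satisfying Assumption 1, the risk of the midpoint loss satisfies
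$$
\operatorname{Err}(\theta)\le\frac2\mu\big[R(\theta)-R(\theta^\star)\big]+b\qquad\text{for all }\theta\in\Theta .
$$
Hence $\operatorname{floor}(\ell_{\rm mid})\le b$. Moreover, every minimizer of $R$ over $\Theta$ has error at most $b/3$, and at most $b/4$ if the problem is unconstrained.

*Proof.* See Appendix. ∎

The bound allows binding constraints and does not involve the Lipschitz constant of the game. It depends only on the asymmetry of the *true* game. If that game is a potential game, every risk minimizer predicts perfectly, even when the model also contains non-potential games.

### D. Relation to Existing Losses

Apart from the trace correction, the variational inequality, suboptimality and midpoint losses all have the form
$$
\max_{x\in\mathcal X}\Big[F_G(\hat x)^\top(\hat x-x)-\tfrac12(\hat x-x)^\top N(\hat x-x)\Big]. \tag{2}
$$
They correspond to $N=0$, $N=D:=\operatorname{diag}(H_{11},\dots,H_{PP})$, and $N=S$, respectively.

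Without constraints and for $N\in\{D,S\}$, expression (2) equals $\frac12F_G(\hat x)^\top N^{-1}F_G(\hat x)$. Noise therefore raises its conditional mean by
$$
\frac{\sigma^2}{2}\operatorname{tr}(H^\top N^{-1}H)=\frac{\sigma^2}{2}\operatorname{tr}H+\frac{\sigma^2}{2}\operatorname{tr}\big((H-N)^\top N^{-1}(H-N)\big). \tag{3}
$$
The first term is linear in the game and can be subtracted without losing convexity. The second acts as an unwanted penalty. For the suboptimality loss it shrinks all interactions $H-D$, whereas for the midpoint loss it shrinks only $A$.

**Proposition 2** (Bias on potential games). Let $\mu=1$ and let the noise be Gaussian.

(a) For each $P\ge2$ there is an unconstrained problem with $P$ scalar players and $b=0$ on which the suboptimality loss has bias $\sigma^2P(P-1)/9$, with or without the trace correction.

(b) There is a one-player problem on $[-1,1]$ with $b=0$ on which the variational inequality loss has bias $\nu/(1+\nu)$, where $\nu=\sigma\sqrt{2/\pi}$.

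*Proof.* See Appendix. ∎

For $P>10$, the error in (a) exceeds the error $P\sigma^2$ of a single raw observation. The error in (b) is of order $\sigma$ rather than $\sigma^2$. The midpoint loss has zero bias on both problems.

### E. Optimality among Convex Losses

Subtracting the remaining penalty in (3) would destroy convexity. The main result of this section shows that no other convex loss avoids its effect. We write $\|A\|$ for the spectral norm.

**Theorem 2** (Lower bound). Let $A\ne0$ be skew-symmetric with zero diagonal blocks, and let $\kappa\in(0,1)$. There are two unconstrained problems with $\Theta=[0,1]$, $\theta^\star=0$ and Gaussian noise for which the following statements hold for every convex loss with finite risk on $\Theta$.

(a) The first problem has $b=\sigma^2\|A\|_F^2/\mu^2$, and
$$
R(1-\theta)\le R(\theta)\qquad\text{for all }\theta\in[0,\tfrac12].
$$
Moreover,
$$
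\operatorname{floor}(\ell)\ge\kappa b,\qquad \operatorname{bias}(\ell)\ge\frac{\kappa b}{4+\|A\|^2/\mu^2}.
$$

(b) The second problem has $b=\frac23\sigma^2\|A\|_F^2/\mu^2$, and $\operatorname{bias}(\ell)\ge\kappa b/18$.

*Proof.* See Appendix. ∎

Letting $\kappa\to1$, Theorems 1 and 2 show that, for any $P\ge2$, **the smallest noise floor that a convex loss can guarantee at asymmetry level $b$ is exactly $b$**.

The smallest guaranteed bias lies between $b/18$ and $b/3$. For unconstrained problems, the constant $1/4$ is sharp as $\|A\|/\mu\to0$. This limit is compatible with any fixed $b$ as the number of players grows: for an even number $d$ of scalar players, one can take $\|A\|^2=\|A\|_F^2/d$.

The construction rests on a coincidence of distributions. At the true game with matrix $\mu I\pm A$, the residual $F_G(\hat x)$ is Gaussian with covariance $\sigma^2(\mu^2I+AA^\top)$. A game with matrix $\mu I$ has the same residual law if its intercept is wrong by an independent $\mathcal N(0,\sigma^2AA^\top)$ vector. To favor the truth, a loss would have to favor both $A$ and $-A$ over their average, which convexity prevents.

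Theorem 2 concerns the losses of Definition 1 and is not an information-theoretic bound. It does not apply to the non-convex predictability loss, or to estimators that use the signals directly, such as the smoothing method of [5]. It does extend approximately to the compact action sets assumed in [1].

**Corollary 1** (Compact action sets). In the first problem of Theorem 2, replace $\mathbb R^d$ by a fixed product $\mathcal X$ of compact convex sets with the origin in its interior. Let $\ell$ be a convex loss with finite risk such that
$$
|\ell(G;\hat x,\mathcal X)-\ell(G';\hat x,\mathcal X)|\le M(1+\|\hat x\|^2)\|G-G'\| .
$$
Then, as $\sigma\to0$ with $A,\mu,\kappa$ fixed,
$$
R(1)\le R(0)+Me^{-c/\sigma^2},\qquad \operatorname{Err}(1)\ge(\kappa-o(1))\,b,
$$
where $c>0$ and the $o(1)$ term do not depend on the loss.

*Proof.* See Appendix. ∎

Thus any calibration inequality on $\mathcal X$ with $\lambda M$ polynomial in $1/\sigma$ needs an additive term of at least $(\kappa-o(1))b$.

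## III. Stochastic Descent via Joint-Deviation Oracles

Evaluating the midpoint loss requires one strongly concave quadratic maximization over the joint action. This costs more than the $P$ separate best responses of [1], but it requires no equilibrium computation.

If $\tilde x$ is the maximizer, then (1) shows that
$$
\Big(\tfrac12(\hat x-\tilde x)(\hat x+\tilde x)^\top-\tfrac{\sigma^2}{2}I,\ \ \tilde x-\hat x\Big) \tag{4}
$$
is a subgradient in $(H,q)$. The chain rule for the affine map $\theta\mapsto G(\theta,s)$ gives a subgradient $g(\theta;\hat x,s)$ in $\theta$.

**Algorithm 1** (Stochastic descent for the midpoint loss). Choose $\theta_1\in\Theta$ and a stepsize $\eta$. For each of the independent samples $(\hat x^j,s^j)$, $j=1,\dots,T$:

1. Compute the maximizer $\tilde x^j$ of $\Gamma_{G(\theta_j,s^j)}$ over $\mathcal X(s^j)$.
2. Form $g_j=g(\theta_j;\hat x^j,s^j)$ from (4).
3. Set $\theta_{j+1}=\Pi_\Theta(\theta_j-\eta g_j)$.

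Return $\bar\theta_T=T^{-1}\sum_{j\le T}\theta_j$.

**Proposition 3** (Finite-sample guarantee). Under Assumption 1, let $\Theta$ be compact with diameter $K$, and let $\mathbb E\|g(\theta;\hat x,s)\|^2\le B^2$ on $\Theta$. With $\eta=K/(B\sqrt T)$,
$$
\mathbb E\operatorname{Err}(\bar\theta_T)\le b+\frac{2KB}{\mu\sqrt T}.
$$

*Proof.* Under these conditions, projected stochastic subgradient descent on a convex risk satisfies $\mathbb ER(\bar\theta_T)-R(\theta^\star)\le KB/\sqrt T$ [13, Sec. 2.2]. Apply Theorem 1. ∎

## IV. Case Study: Networked Cournot Competition

### A. Model

In the model of [1], firm $i$ supplies $x_{ik}\in[0,\bar q_{ik}]$ to each market $k$ that it can access. With $Q_k=\sum_ix_{ik}$, the pseudo-gradient is
$$
F_{ik}(x)=\beta_{ik}(Q_k+x_{ik})+\gamma_ix_{ik}+c_{ik}-\alpha_{0,k}-\delta_ks_k ,
$$
where $\beta_{ik},\gamma_i>0$ and the signal is bounded. For distinct firms $i,r$ in market $k$, the corresponding entry of $H-D$ is $\beta_{ik}$, and that of $A$ is $(\beta_{ik}-\beta_{rk})/2$.

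**Corollary 2** (Cournot markets). Let the noise satisfy Assumption 1.

(a) Let $\Theta$ be a convex set of Cournot parameters that contains the true one and whose games lie in $\mathcal G_\mu$. Every minimizer of the midpoint risk has error at most
$$
\frac{\sigma^2}{12\mu^2}\sum_k\sum_{i,r}(\beta^\star_{ik}-\beta^\star_{rk})^2,
$$
where the inner sum runs over ordered pairs of firms in market $k$.

(b) Consider the enlarged model
$$
\tilde F_{ik}(x)=Q_k+(1+a_{ik})x_{ik}-u_{ik}-v_{ik}s_k
$$
with free parameters $a_{ik}\ge0$, $u_{ik}$, $v_{ik}$. It contains a parameter that reproduces all true equilibria, and the midpoint loss has zero noise floor on it.

*Proof.* Part (a) is the bound $b/3$ of Theorem 1. For (b), dividing $F_{ik}$ by $\beta_{ik}>0$ does not change the solutions of a variational inequality on a box. The result is $\tilde F_{ik}$ with
$$
a_{ik}=\frac{\gamma_i}{\beta_{ik}},\qquad u_{ik}=\frac{\alpha_{0,k}-c_{ik}}{\beta_{ik}},\qquad v_{ik}=\frac{\delta_k}{\beta_{ik}}.
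$$
The Jacobian of $\tilde F$ is symmetric and at least $I$, so Theorem 1 applies with $\mu=1$ and $b=0$. ∎

### B. Discussion

The experiments in [1] draw the slopes independently from $\mathcal U(0.2,0.4)$. For each ordered pair of competing firms,
$$
\mathbb E\,\beta_{ik}^2=\frac{56}{600},\qquad \mathbb E\Big(\frac{\beta_{ik}-\beta_{rk}}2\Big)^2=\frac1{600}.
$$
Hence $\mathbb E\|H-D\|_F^2=56\,\mathbb E\|A\|_F^2$ on any network. Nearly all of the interaction penalized by the suboptimality loss in (3) is symmetric. This factor compares the penalized matrices and is not a measured ratio of prediction errors.

Part (b) removes the remaining asymmetry by rescaling each link. On a compact convex parameter set containing the rescaled truth, and with finite fourth noise moments, Proposition 3 then gives prediction error $O(T^{-1/2})$.

These guarantees assume centered noise of constant variance. The experiments in [1] scale the noise with the equilibrium and project the observations onto the feasible set, which destroys centering near the boundary. Our upper bounds do not cover that protocol.

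## V. Concluding Remarks

For strongly monotone quadratic games under centered isotropic noise, the best noise floor that a convex function of the candidate game can guarantee is $\sigma^2\mathbb E\|A\|_F^2/\mu^2$. A midpoint variant of the suboptimality loss attains it. For population minimizers, we determined the optimal order, and the optimal constant for unconstrained games with weak asymmetry. The exact bias under strong asymmetry or binding constraints remains open, as do the optimal floors for anisotropic noise, projected observations and non-quadratic utilities.

## Appendix

### Proof of Theorem 1

Write $\|v\|_S^2=v^\top Sv$, $G^\star=G(\theta^\star,s)$ and $A^\star=A(\theta^\star,s)$. Fix $\theta$ and set
$$
G=G(\theta,s),\qquad n=F_G(x_\theta),\qquad \Delta=x_\theta-x_{\theta^\star},\qquad w=\hat x-x_\theta=\varepsilon-\Delta .
$$
For $x=x_\theta+u$ we have $F_G(\frac{x+\hat x}2)=n+\frac12H(u+w)$ and $\hat x-x=w-u$. Thus (1) becomes
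$$
\Gamma_G(x)=\Big[n^\top w+\tfrac12\|w\|_S^2-\tfrac{\sigma^2}2\operatorname{tr}S\Big]+h(u), \tag{5}
$$
where
$$
h(u)=-n^\top u-\tfrac12\|u\|_S^2-u^\top Aw .
$$
The equilibrium condition gives $n^\top u\ge0$ whenever $x_\theta+u$ is feasible. In particular, $-n^\top\Delta\ge0$. Given $s$, the bracket in (5) has mean $-n^\top\Delta+\frac12\|\Delta\|_S^2$.

*Risk of a candidate.* Let $\tilde x=x_\theta+\tilde u$ maximize $\Gamma_G$. Since $u=0$ is feasible, $h(0)=0$, and $h$ has Hessian $-S$, optimality of $\tilde u$ gives
$$
h(\tilde u)\ge\tfrac12\|\tilde u\|_S^2 .
$$
Together with $n^\top\tilde u\ge0$, this implies $\mu\|\tilde u\|\le\|Aw\|$. Hence $\tilde u$ is square-integrable and all expectations below are finite. Taking expectations in (5),
$$
R(\theta)\ge\tfrac12\mathbb E\big[\|\Delta\|_S^2+\|\tilde u\|_S^2\big]\ge\tfrac\mu2\operatorname{Err}(\theta). \tag{6}
$$

*Risk of the truth.* At $\theta^\star$ we have $w=\varepsilon$, and the bracket in (5) has mean zero. Therefore every square-integrable feasible random vector $x$ satisfies
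$$
\mathbb E\,\Gamma_{G^\star}(x)\le\mathbb E\Big[-\tfrac\mu2\|x-x_{\theta^\star}\|^2-(x-x_{\theta^\star})^\top A^\star\varepsilon\Big]. \tag{7}
$$
The integrand on the right is at most $\|A^\star\varepsilon\|^2/(2\mu)$, and $\mathbb E\|A^\star\varepsilon\|^2=\mu^2b$. Choosing $x$ as the maximizer of $\Gamma_{G^\star}$ gives $R(\theta^\star)\le\mu b/2$. With (6), this proves the calibration inequality.

*Minimizers.* Suppose that $\theta$ minimizes $R$. For $t\in(0,1]$, let $\theta_t=(1-t)\theta+t\theta^\star$, and let $\tilde x_t$ maximize $(1-t)\Gamma_G+t\Gamma_{G^\star}$ over $\mathcal X(s)$. Then
$$
R(\theta)\le R(\theta_t)\le(1-t)R(\theta)+t\,\mathbb E\,\Gamma_{G^\star}(\tilde x_t),
$$
so $R(\theta)\le\mathbb E\,\Gamma_{G^\star}(\tilde x_t)$.

Adding the optimality conditions for $\tilde x$ and $\tilde x_t$ and using strong concavity gives
$$
\mu\|\tilde x_t-\tilde x\|\le t\,\|\nabla\Gamma_{G^\star}(\tilde x)-\nabla\Gamma_G(\tilde x)\| .
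$$
The norm on the right is square-integrable because $\nabla\Gamma_G(x)=q-Sx-A\hat x$. Hence $\tilde x_t\to\tilde x$ in $L^2$ as $t\to0$.

Apply (7) to $\tilde x_t$, let $t\to0$, and combine with (6). Since $\tilde x-x_{\theta^\star}=\Delta+\tilde u$ and $\mathbb E[\Delta^\top A^\star\varepsilon]=0$, we obtain
$$
\tfrac12\mathbb E\big[\|\Delta\|_S^2+\|\tilde u\|_S^2\big]+\tfrac\mu2\mathbb E\|\Delta+\tilde u\|^2\le-\mathbb E[\tilde u^\top A^\star\varepsilon]. \tag{8}
$$
Put $v=\tilde u+\Delta/2$. The identity
$$
\|\Delta\|^2+\|\tilde u\|^2+\|\Delta+\tilde u\|^2=\tfrac32\|\Delta\|^2+2\|v\|^2
$$
shows that the left side of (8) is at least $\frac{3\mu}4\operatorname{Err}(\theta)+\mu\mathbb E\|v\|^2$. The right side equals $-\mathbb E[v^\top A^\star\varepsilon]$, which is at most $\mu\mathbb E\|v\|^2+\mu b/4$ by Young's inequality. Therefore $\operatorname{Err}(\theta)\le b/3$.

*Unconstrained problems.* Here $n=0$ and $S\tilde u=-Aw$, so
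$$
\mathbb E[\Delta^\top S\tilde u]=-\mathbb E[\Delta^\top A(\varepsilon-\Delta)]=0 .
$$
The first term of (8) therefore equals $\frac12\mathbb E\|\Delta-\tilde u\|_S^2$, which is at least $\frac\mu2\mathbb E\|\Delta-\tilde u\|^2$. By the parallelogram law, the left side of (8) is at least $\mu\operatorname{Err}(\theta)+\mu\mathbb E\|\tilde u\|^2$. The right side is at most $\mu\mathbb E\|\tilde u\|^2+\mu b/4$. Therefore $\operatorname{Err}(\theta)\le b/4$. ∎

### Proof of Proposition 2

Both problems have $\Theta=[0,1]$, $\theta^\star=0$, and symmetric matrices $H\succeq I$.

(a) Use a single signal. Fix $z\in\mathbb R^P$ and $v\perp\mathbf 1$ with $\|v\|^2=\sigma^2P(P-1)$, and set
$$
H_\theta=(1+\theta)I+(1-\theta)\mathbf 1\mathbf 1^\top,\qquad q_\theta=H_\theta z+\theta v .
$$
This is an unconstrained Cournot market with demand slope $1-\theta$ and cost curvature $2\theta$. Since $D=2I$, the trace is constant, and the suboptimality loss equals $\frac14\|H_\theta\varepsilon-\theta v\|^2$. Its risk is
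$$
R(\theta)=\sigma^2P+\tfrac14\sigma^2P(P-1)\big[\theta^2+(1-\theta)^2\big].
$$
The unique minimizer is $\theta=1/2$. Its equilibrium is $z+v/3$, so its error is $\|v\|^2/9$.

(b) Let $p=\nu/(1+\nu)$. The game is $(H,q)=(2-\theta,0)$ with probability $1-p$, and $(1,\theta)$ with probability $p$. The true equilibrium is always $0$, and $\mathbb E|\varepsilon|=\nu$. The loss equals $F_G(\hat x)\hat x+|F_G(\hat x)|$, so
$$
R(\theta)=(1-p)(2-\theta)(\sigma^2+\nu)+p\big(\sigma^2+\mathbb E|\varepsilon-\theta|\big).
$$
Its slope is at most $-(1-p)(\sigma^2+\nu)+p=-(1-p)\sigma^2<0$. The unique minimizer is $\theta=1$, whose error is $p$. ∎

### Proof of Theorem 2

*A family of random games.* Let $e$ be a uniform random sign, and let
$$
z\sim\mathcal N\Big(0,\frac{\kappa\sigma^2}{1-\kappa}I\Big),\qquad \zeta\sim\mathcal N(0,\kappa\sigma^2AA^\top),\qquad\varepsilon\sim\mathcal N(0,\sigma^2I),
$$
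with all four variables independent. Put $\hat x=z+\varepsilon$. For real $a,c$, define
$$
H_a=\mu I+aeA,\qquad G_{a,c}=(H_a,\ H_az+c\zeta),\qquad r(a,c)=\mathbb E\,\ell(G_{a,c};\hat x).
$$
We omit the fixed feasible set from the notation. The game $G_{a,c}$ lies in $\mathcal G_\mu$, is affine in $(a,c)$, and has equilibrium $z+cH_a^{-1}\zeta$.

*An exchange inequality.* We claim that, whenever both sides are finite,
$$
r(c,a)\le r(a,c)\qquad\text{for }0\le c\le a. \tag{9}
$$
The Gaussian vector $\xi=z-\kappa\hat x=(1-\kappa)z-\kappa\varepsilon$ has covariance $\kappa\sigma^2I$ and is uncorrelated with $\hat x$. Thus $\hat x,\xi,\zeta,e$ are independent. The intercept of $G_{a,c}$ can be written as
$$
\kappa H_a\hat x+\omega,\qquad \omega=H_a\xi+c\zeta .
$$
Skew-symmetry gives $H_aH_a^\top=\mu^2I+a^2AA^\top$ for both values of $e$. Hence $\omega$ is independent of $(\hat x,e)$, and
$$
\omega\sim\mathcal N\Big(0,\ \kappa\sigma^2\big[\mu^2I+(a^2+c^2)AA^\top\big]\Big).
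$$
This law does not change when $a$ and $c$ are exchanged. Define
$$
f(t)=\ell\Big(\big(\mu I+tA,\ \kappa(\mu I+tA)\hat x+\omega\big);\hat x\Big).
$$
Averaging over $e$ gives
$$
r(a,c)=\tfrac12\mathbb E[f(a)+f(-a)],\qquad r(c,a)=\tfrac12\mathbb E[f(c)+f(-c)].
$$
For each $(\hat x,\omega)$, the function $f$ is convex. Thus $f(t)+f(-t)$ is nondecreasing on $t\ge0$, which proves (9).

*Existence of minimizers.* In both problems below, the sample loss $\ell_\theta$ is a finite convex function of $\theta\in\mathbb R$, and hence is continuous. On $[0,1]$, convexity gives
$$
|\ell_\theta|\le|\ell_0|+|\ell_1|+2|\ell_{1/2}| .
$$
By dominated convergence, $R$ is continuous on $[0,1]$ and attains its minimum.

*Part (a).* Take $s=(e,z,\zeta)$ and $G(\theta,s)=G_{1-\theta,\theta}$. At $\theta^\star=0$, the equilibrium is $z$ and the skew-symmetric part is $eA$. Thus Assumption 1 holds with $b=\sigma^2\|A\|_F^2/\mu^2$.

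For $\theta\le1/2$, inequality (9) gives
$$
R(1-\theta)=r(\theta,1-\theta)\le r(1-\theta,\theta)=R(\theta).
$$
Since $\|H_a\|^2=\mu^2+a^2\|A\|^2$ and $\mathbb E\|\zeta\|^2=\kappa\mu^2b$,
$$
\operatorname{Err}(\theta)=\theta^2\,\mathbb E\|H_{1-\theta}^{-1}\zeta\|^2\ge\frac{\kappa b\,\theta^2}{1+(1-\theta)^2\|A\|^2/\mu^2}. \tag{10}
$$
We have $R(1)\le R(0)$ and $\operatorname{Err}(1)=\kappa b$, which proves the bound on the floor.

If $\theta<1/2$ minimizes $R$, then so does $1-\theta$. Hence some minimizer lies in $[1/2,1]$. The right side of (10) is increasing on $[0,1]$, and its value at $1/2$ is the stated bound on the bias.

*Part (b).* Add an independent coin to the signal. Let $G(\theta,s)=G_{1-\theta,0}$ with probability $2/3$, and $G(\theta,s)=G_{0,\theta}$ with probability $1/3$. The true equilibrium is again $z$, and
$$
b=\frac{2\sigma^2\|A\|_F^2}{3\mu^2},\qquad \operatorname{Err}(\theta)=\frac{\theta^2\,\mathbb E\|\zeta\|^2}{3\mu^2}=\frac{\kappa b\,\theta^2}{2}.
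$$
Put $\psi(t)=r(t,0)-r(0,0)$ and $\chi(t)=r(0,t)-r(0,0)$. Both functions are convex on $[-1,1]$ and vanish at zero. They are even because $e$ and $\zeta$ have symmetric laws, so they are nonnegative. By (9), $\chi\le\psi$ on $[0,1]$. The risk is
$$
R(\theta)=r(0,0)+\tfrac23\psi(1-\theta)+\tfrac13\chi(\theta).
$$
For $0\le\theta<1/3$, monotonicity of the slopes of a convex function gives
$$
\frac{\psi(1-\theta)-\psi(2/3)}{1/3-\theta}\ge\tfrac32\psi(2/3)
$$
and
$$
\frac{\chi(1/3)-\chi(\theta)}{1/3-\theta}\le3\big[\chi(2/3)-\chi(1/3)\big]\le3\psi(2/3).
$$
Weighting these inequalities by $2/3$ and $1/3$ yields $R(\theta)\ge R(1/3)$. Hence some minimizer lies in $[1/3,1]$, and its error is at least $\kappa b/18$. ∎

### Proof of Corollary 1

Subtract $\ell((\mu I,0);\hat x,\mathcal X)$ from the loss. This leaves risk differences unchanged, and the absolute value of the loss is now at most $M$ times a fixed polynomial in $\|G\|$ and $\|\hat x\|$.

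Let $R^0$ be the risk of this same loss when the observation is $z+\varepsilon$ instead of $x_{\theta^\star}+\varepsilon$. The proof of (9) applies to any convex loss with a fixed feasible set, so $R^0(1)\le R^0(0)$.

If $z\in\mathcal X$, then $x_{\theta^\star}=z$ and the two observations coincide. Since the origin is interior to $\mathcal X$, there is $c'>0$ such that $\Pr(z\notin\mathcal X)\le e^{-c'/\sigma^2}$ for small $\sigma$. Each moment of $z,\zeta,\varepsilon$ is bounded uniformly over $\sigma\le1$. The Cauchy–Schwarz inequality therefore gives
$$
|R(\theta)-R^0(\theta)|\le CMe^{-c'/(2\sigma^2)},\qquad\theta\in\{0,1\},
$$
with $C$ independent of $\sigma$ and of the loss. The first claim follows with $c=c'/4$.

When both $z$ and $z+\zeta/\mu$ belong to $\mathcal X$, they are the equilibria at $\theta=0$ and $\theta=1$. Thus
$$
\operatorname{Err}(1)\ge\mu^{-2}\,\mathbb E\big[\|\zeta\|^2\,\mathbf 1\{z\in\mathcal X,\ z+\zeta/\mu\in\mathcal X\}\big].
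$$
The law of $(z,\zeta)/\sigma$ does not depend on $\sigma$. After this rescaling, the indicator tends to one almost surely as $\sigma\to0$. Dominated convergence gives $\operatorname{Err}(1)\ge(\kappa-o(1))b$. ∎
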